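# WORST-CASE VIOLATION RATES OF KERNEL CONDITIONAL QUANTILE ESTIMATORS WITH CATEGORICAL AND CONTINUOUS COVARIATES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask what fraction of a sample can lie below the $\alpha$th quantile obtained by inverting a kernel conditional CDF estimator with unsmoothed response. For every level $\alpha$ and every symmetric kernel with values in $[0,1]$ and unit diagonal, the worst case is given exactly by an extremal problem at a single covariate value. We solve this problem for each of the two categorical kernels of Li & Racine (2008). Over all bandwidths and numbers of categories, the worst case is $2\alpha-\alpha^2$ for one unordered covariate. For one ordered covariate it is an explicit function that behaves like $(1+\pi/2)\alpha$ in the tail and reaches one at the median. For many mixed covariates, with a Gaussian kernel on the continuous ones, we determine the tail inflation up to a factor of order the square root of the number of continuous covariates plus categories. For $\alpha<1/2$ the bounds extend, with a remainder, to new observations.

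## 1. INTRODUCTION

The first check applied to an estimated quantile is usually to count the observations that fall below it. In risk management this count is the basic backtest of a value at risk model (Kupiec (1995)). Linear quantile regression with an intercept passes the check in every sample, whether or not the model is correct: at most a fraction $\alpha$ of the residuals are negative (Koenker & Bassett (1978)). So does the frequency estimator, which computes a sample quantile in each cell.

Li & Racine (2008) replace the frequency estimator by one that smooths across categories as well as over continuous covariates, and they apply it to value at risk. Their bandwidths come from Hall, Racine & Li (2004). Selectors designed for CDFs and quantiles were later developed by Li, Lin & Racine (2013), Chen, Li, Li & Li (2019) and Li, Li & Li (2021). This literature describes the error of the estimator under a fixed smooth distribution. It does not say how much of the counting property survives smoothing.

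The closest work is in conformal prediction. Guan (2023) shows, by an example in growing dimension, that an uncorrected kernel-weighted quantile can undercover arbitrarily badly. She restores coverage by recalibrating the level, and Hore & Barber (2025) do so by randomizing the center of the kernel. Conrad et al. (2026) and Min, Peng & Zou (2026) bound the conditional coverage error of localized conformal methods under regularity conditions. In analysis, Aldaz (2019) identifies the worst-case $L^1$ norm of averaging over balls with a geometric constant of the space. We know of no published determination of the worst-case violation rate of the kernel quantile itself.

This paper has four results.

(i) We characterize the worst case exactly, for a general kernel and at every level. The key is a reciprocity property, which implies that all unviolated observations may be placed at one covariate value. Configurations with a single center, of which Guan's example is one, are therefore always extremal.

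(ii) For one unordered covariate we obtain a closed form for every bandwidth and number of categories.

(iii) For one ordered covariate we obtain the exact supremum over bandwidths and numbers of categories. A nominal 5% quantile can be violated about 12.6% of the time, and no more.

(iv) For several covariates we give upper and lower bounds, which show that the inflation compounds multiplicatively.

Section 2 gives the general theory and Section 3 treats the particular kernels. Section 4 evaluates the results at levels used for value at risk, and Section 5 concludes. All proofs are collected in Appendix A.

## 2. The Violation Rate of a Kernel Quantile Estimator

### 2.1. **The Exact Worst Case.**

Let $\mathcal X$ be the covariate space. We assume the following throughout.

Condition (C1): $K:\mathcal X^2\to[0,1]$ is measurable and symmetric, and $K(x,x)=1$.

The leading example is the product kernel of Li & Racine (2008),

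$$K_\gamma(x,z)=\prod_{s=1}^q\frac{w((x^c_s-z^c_s)/h_s)}{w(0)}\prod_{s=1}^r l_s(x^d_s,z^d_s),\qquad \gamma=(h,\lambda). \tag{1}$$

Here $x^c\in\mathbb R^q$, $w$ is a symmetric density with a finite maximum at zero, and $x_s^d\in\{1,\dots,m_s\}$. For $\lambda_s\in[0,1]$, the discrete factor is $l_s(x,z)=\lambda_s^{I(x\ne z)}$ for an unordered covariate and $l_s(x,z)=\lambda_s^{|x-z|}$ for an ordered one. The estimators are

$$\tilde F(y|x)=\frac{\sum_{i=1}^nI(Y_i\le y)K(X_i,x)}{\sum_{i=1}^nK(X_i,x)},\qquad \tilde q_\alpha(x)=\inf\{y:\tilde F(y|x)\ge\alpha\},$$

with $\tilde q_\alpha(x)$ defined arbitrarily where the denominator vanishes. A pair $(x,y)$ is a *violation* if $y<\tilde q_\alpha(x)$.

Fix $\alpha\in[0,1)$ and a function $g\ge0$. Consider a finite ordered list $(x_1,a_1),\dots,(x_N,a_N)$ of points with positive weights, possibly empty and possibly with repeated points. Call it *$g$-admissible* if

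$$\sum_{j=1}^Na_jK(x_i,x_j)\,[I(j\le i)-\alpha]\le g(x_i),\qquad i=1,\dots,N. \tag{2}$$

For $f\ge0$, let $V_\alpha(f,g)$ be the supremum of $\sum_ia_if(x_i)$ over such lists. Write $K_z=K(\cdot,z)$ and define

$$\Gamma_\alpha=\sup_{z\in\mathcal X}V_\alpha(K_z,1),\qquad \Psi_K(\alpha)=\frac{\alpha\Gamma_\alpha}{1+\alpha\Gamma_\alpha}. \tag{3}$$

Ratios of this form are read as one when the numerator is infinite.

**THEOREM 2.1.** *Let (C1) hold and let $0<\alpha<1$.*

*(i) In every data set, the fraction of observations with $Y_i<\tilde q_\alpha(X_i)$ is at most $\Psi_K(\alpha)$. The fraction with $Y_i>\tilde q_\alpha(X_i)$ is at most $\Psi_K(1-\alpha)$.*

*(ii) For every $\psi<\Psi_K(\alpha)$ there is a finitely supported distribution with the following property. Under i.i.d. sampling, almost surely for all large $n$, both the sample fraction of violations and the conditional probability that a new observation is a violation exceed $\psi$.*

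*(iii) $\alpha\Gamma_0/(1+\alpha\Gamma_0)\le\Psi_K(\alpha)\le\alpha\Gamma_0$. In particular, $\Psi_K(\alpha)/\alpha\to\Gamma_0$ as $\alpha\to0$.*

Part (i) is deterministic, so it allows dependent data and any bandwidth selector. We call $\Gamma_0$ the *tail multiplier*. By rescaling, $\Psi_{K_\gamma}$ does not depend on $h$.

**Remark 2.1.** The distribution in (ii) depends on the bandwidths, so there is no conflict with consistency under a fixed smooth distribution. Its construction uses only strict inequalities. If $w$ is continuous, its atoms may therefore be spread into smooth densities in $(x^c,y)$.

### 2.2. **New Observations and Data-Driven Bandwidths.**

Suppose the covariates take values in $S\subseteq\mathcal X$. Let

$$M=\sup\Big\{\Big(\sum_ia_i\Big)^2\Big/\sum_{i,j}a_ia_jK(x_i,x_j):\ x_i\in S,\ a_i>0\Big\}.$$

This effective number of cells is the maximum diversity of Leinster & Meckes (2016). If $S$ splits into $J$ sets within each of which $K\ge\kappa$, then $M\le J/\kappa$ by the Cauchy–Schwarz inequality. For kernel (1), with $S$ bounded and $w$ bounded away from zero near the origin, this gives $M_\gamma=O(1/\prod_s\min(h_s,1))$.

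Condition (C2): The sets $\{(x',y'):K_\gamma(x,x')>t,\ y'\le y\}$, indexed by $\gamma,x,t$ and $y\le\infty$, form a class of finite VC dimension.

This holds for kernel (1) when $w$ is Gaussian or is polynomial on each of finitely many intervals.

**THEOREM 2.2.** *Let (C1) hold and let $0<\alpha<1/2$.*

*(i) If $K$ is fixed and $(X_i,Y_i)_{i=1}^{n+1}$ are exchangeable, then*

$$P[Y_{n+1}<\tilde q_\alpha(X_{n+1})]\le\Psi_K(\alpha)+\frac{2M}{(1-2\alpha)(n+1)}.$$

*(ii) Let the observations be i.i.d., let (C2) hold, and let $\alpha<\alpha'<1/2$. With probability at least $1-1/n$, simultaneously for all $\gamma$,*

$$P[Y_{n+1}<\tilde q_\alpha(X_{n+1})\mid (X_i,Y_i)_{i=1}^n]\le\Psi_{K_\gamma}(\alpha')+C_0M_\gamma\frac{\log n}{n}.$$

*The constant $C_0$ depends only on $\alpha$, $\alpha'$ and the VC dimension.*

No smoothness of the distribution is required, and (ii) covers bandwidths chosen by cross-validation on the same data.

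**Remark 2.2.** The uncorrected localized conformal method, called baseLCP by Hore & Barber (2025), includes the test point's own weight. With $Y$ equal to minus the score, it miscovers exactly when $n+1$ belongs to the set $E$ of Lemma A.2, formed from all $n+1$ observations with $b=0$. That lemma and the construction for Theorem 2.1(ii) show that its worst miscoverage, over sample sizes and distributions, is exactly $\Psi_K(\alpha)$.

**Remark 2.3.** Li & Racine also consider an estimator $\hat F$ that smooths the response with a symmetric kernel. Since $\hat F\ge\tilde F/2$, its quantile satisfies $\hat q_\alpha\le\tilde q_{2\alpha}$ for $\alpha<1/2$. Our upper bounds on violations thus apply to it with $2\alpha$ in place of $\alpha$. We do not claim that they are then sharp.

## 3. Worst Cases for Categorical and Mixed Kernels

### 3.1. **One Unordered Covariate.**

**THEOREM 3.1.** *Let $K(x,z)=\lambda^{I(x\ne z)}$ on $m$ categories, let $0<\alpha<1$, and put $d=1-\alpha+\alpha\lambda$. Then*

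$$\Psi_K(\alpha)=1-d\,\big[1-\alpha+\alpha(1-\lambda/d)^m\big].$$

*Consequently $\sup_{m,\lambda}\Psi_K(\alpha)=2\alpha-\alpha^2$.*

Both sample splitting ($\lambda=0$) and removal of the covariate ($\lambda=1$) give $\Psi_K(\alpha)=\alpha$. For $m\ge2$, every intermediate bandwidth gives a larger value.

### 3.2. **One Ordered Covariate.**

The ordered kernel behaves differently. For $0\le\alpha<1/2$ define

$$J_\alpha=\int_1^\infty\Big(\frac{1+s^2}{2}\Big)^{\alpha-1}ds=2^{1-\alpha}\int_0^{\pi/4}(\sin\theta)^{-2\alpha}\,d\theta .$$

**THEOREM 3.2.** *Let $K(x,z)=\lambda^{|x-z|}$ on $\{1,\dots,m\}$. Then*

$$\sup_{m,\lambda}\Psi_K(\alpha)=\begin{cases}\dfrac{\alpha(1+J_\alpha)}{1+\alpha J_\alpha},&0<\alpha<1/2,\\[2ex] 1,&1/2\le\alpha<1.\end{cases} \tag{4}$$

*The right side also equals $\Psi_K(\alpha)$ for the kernel $e^{-|x-z|/h}$ on $\mathbb R$. As $\alpha\to0$, it is asymptotic to $(1+\pi/2)\alpha$.*

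Thus at most three quarters of a sample can lie below the fitted median with one unordered covariate, while almost all of it can with one ordered covariate.

### 3.3. **Several Covariates.**

**THEOREM 3.3.** *For kernel (1) with $q=0$ and $r$ unordered covariates, and for $0<\alpha<1$,*

$$1-\Big(\sum_{j\ge1}j^r\alpha^{j-1}\Big)^{-1}\le\sup\Psi_{K_\gamma}(\alpha)\le2^r\alpha,$$

*where the supremum is over bandwidths and numbers of categories. Both sides are $2^r\alpha+O(\alpha^2)$ as $\alpha\to0$.*

For given bandwidths and numbers of categories, each covariate contributes its own factor. Define

$$c_s=1+\frac{1-\sqrt{\lambda_s}}{1+\sqrt{\lambda_s}}\times\begin{cases}\dfrac{(m_s-1)\lambda_s}{1+(m_s-1)\lambda_s}&\text{(unordered)},\\[2ex] \dfrac{1}{1+\lambda_s}\displaystyle\max_z\sum_{x\ne z}\lambda_s^{|x-z|}&\text{(ordered)}.\end{cases}$$

**THEOREM 3.4.** *Consider kernel (1) with $q+r\ge1$, $m_s\ge2$ and $0<\lambda_s<1$. Put $C=(4/3)^{q/2}\prod_{s=1}^rc_s$ and $p=q+\sum_sm_s$. Then $\Gamma_0\ge C$ for every $w$. If $w$ is Gaussian or $q=0$, then*

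$$C\le\Gamma_0\le90\sqrt p\;C .$$

In the latter case, Theorem 2.1(iii) shows that the worst-case rate tends to zero when $\alpha\sqrt p\,C\to0$ and to one when $\alpha C\to\infty$. A binary covariate with $\lambda_s=1/4$ contributes the factor $16/15$. For fixed $m_s$, the factor tends to one as $\lambda_s$ tends to zero or one.

## 4. An Illustration: Value at Risk

Table 1 evaluates Theorems 3.1 to 3.3. Its entries come from the formulas, and no simulation is involved.

Table 1. Worst-case percentage of violations over data sets, bandwidths and numbers of categories. Ranges give lower and upper bounds.

| Covariates | $\alpha=1\%$ | $\alpha=5\%$ | $\alpha=50\%$ |
|---|---|---|---|
| Categorical, frequency estimator | 1 | 5 | 50 |
| One unordered | 1.99 | 9.75 | 75 |
| One ordered | 2.56 | 12.57 | 100 |
| Two unordered | 3.9–4 | 18.3–20 | 91.6–100 |
| Three unordered | 7.6–8 | 32.2–40 | 98.0–100 |

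The formulas can also be inverted. To guarantee an in-sample violation rate of at most 5% whatever the bandwidth, it suffices to fit the 2.53% quantile with one unordered covariate, or the 1.94% quantile with one ordered covariate.

## 5. Conclusions

Kernel smoothing replaces the counting bound $\alpha$ by the exact bound $\Psi_K(\alpha)$. With one categorical covariate the inflation in the tail is modest, and its size depends on whether the categories are ordered. With several covariates it compounds. We have not obtained a closed form for $\Psi_K$ with two or more covariates, or the exact worst case when the response is smoothed.

## Appendix A: Proofs of the Theorems

Lemmas A.1 and A.2 yield the results of Section 2. Lemma A.3 is the main step for Theorem 3.2, and Lemma A.4 is used for Theorem 3.4. We write $K_{ij}$ for the kernel evaluated at the $i$th and $j$th points under consideration.

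**Lemma A.1 (Reciprocity).** *For $0\le\alpha<1$ and $f,g\ge0$, we have $V_\alpha(f,g)=V_\alpha(g,f)$.*

At $\alpha=0$ the argument is a fractional form of the two-pass local ratio method (Bar-Noy et al. (2001)). For $\alpha>0$ the second pass becomes a linear complementarity problem, whose solvability follows from a standard argument (Cottle, Pang & Stone (1992)) that we include.

*Proof.* Take a $g$-admissible list and put $T_{ij}=K_{ij}[I(j\le i)-\alpha]$. Regarding $f$ and $g$ as vectors, we have $Ta\le g$.

By Brouwer's theorem, the map $b\mapsto b+f-T^\top b$, clipped coordinatewise to $[0,R]$, has a fixed point $b\in[0,R]^N$. It satisfies $(T^\top b)_j\le f_j$ where $b_j>0$, and $(T^\top b)_j\ge f_j$ where $b_j<R$. The first property gives

$$(1-\alpha)b_j\le f_j+\alpha\sum_{i<j}b_i\quad\text{for all }j.$$

By induction, $b$ is bounded independently of $R$. For large $R$, therefore, $T^\top b\ge f$, with equality where $b_j>0$. Hence

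$$a^\top f\le b^\top Ta\le b^\top g.$$

Delete the points with $b_j=0$ and reverse the order. The equalities say that the resulting list, with weights $b_j$, is $f$-admissible. Thus $V_\alpha(f,g)\le V_\alpha(g,f)$, and the roles of $f$ and $g$ can be exchanged. □

**Lemma A.2.** *Let $0<\alpha<1$, $b\ge0$ and $X_1,\dots,X_n\in S$, and let*

$$E=\Big\{i:\sum_{j=1}^nK_{ij}[I(Y_j\le Y_i)-\alpha]\le b\Big\}.$$

*If $b=0$, then $|E|\le n\Psi_K(\alpha)$. If $b>0$ and $\alpha<1/2$, then $|E|\le n\Psi_K(\alpha)+2bM/(1-2\alpha)$.*

*Proof.* We may assume $\Gamma_\alpha<\infty$. Work with lists in $S$, which can only decrease $V_\alpha$. List the points of $E$ with unit weights in nondecreasing order of $Y$. This list is $g$-admissible for $g=b+\alpha\sum_{j\notin E}K_{X_j}$. Since $V_\alpha$ is sublinear in its first argument, Lemma A.1 gives

$$|E|\le V_\alpha(1,g)=V_\alpha(g,1)\le\alpha\Gamma_\alpha(n-|E|)+bV_\alpha(1,1),$$

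where the last term is absent if $b=0$. For a $1$-admissible list, multiplying (2) by $a_i$ and summing gives

$$(\tfrac12-\alpha)\sum_{i,j}a_ia_jK_{ij}\le\sum_ia_i.$$

So $V_\alpha(1,1)\le2M/(1-2\alpha)$ when $\alpha<1/2$. Solving for $|E|$ proves both claims. □

*Proof of Theorem 2.1.* (i) A violation has $\tilde F(Y_i|X_i)<\alpha$, so Lemma A.2 applies with $b=0$. If $Y_i>\tilde q_\alpha(X_i)$, then $\sum_jK_{ij}[I(Y_j\ge Y_i)-(1-\alpha)]\le0$, and the lemma applies to $-Y$ at level $1-\alpha$.

(ii) By Lemma A.1 there are a point $z$ and a nonempty $K_z$-admissible list whose total weight $W$ satisfies $\alpha W/(1+\alpha W)>\psi$. We can make all the inequalities (2) strict. Indeed, for small $\eta>0$ the vector $e_i=\eta^i$ satisfies $Te>0$, so we may replace $a$ by $a-\epsilon e$ with $\epsilon$ small.

Give $(X,Y)$ mass proportional to $\alpha a_i$ at $(x_i,i)$, and mass proportional to one at $(z,N+1)$. Then

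$$E\{K(x_i,X)[I(Y\le i)-\alpha]\}=\frac{\alpha\{(Ta)_i-K_z(x_i)\}}{1+\alpha W}<0.$$

By the strong law, every $(x_i,i)$ is eventually a violation. These points have total probability $\alpha W/(1+\alpha W)$.

(iii) Condition (2) weakens as $\alpha$ increases, so $\Gamma_\alpha\ge\Gamma_0$. Next take a $1$-admissible list at level $\alpha$, and let $U=\sup_z\sum_ja_jK(x_j,z)$. The list is $(1+\alpha U)$-admissible at level zero. Hence $U\le\Gamma_0(1+\alpha U)$, which gives the upper bound. □

*Proof of Theorem 2.2.* (i) Form $E$ from all $n+1$ observations with $b=1$. A violation by the last observation implies $n+1\in E$. By exchangeability, the probability of this event is the expectation of $|E|/(n+1)$.

(ii) Let $F_\gamma(x,y)=E[K_\gamma(x,X)I(Y\le y)]$. We first show that, for $b>0$,

$$P[F_\gamma(X,Y)-\alpha'F_\gamma(X,\infty)\le b]\le\Psi_{K_\gamma}(\alpha')+\frac{2bM_\gamma}{1-2\alpha'}. \tag{A.1}$$

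Apply Lemma A.2 to an i.i.d. sample of size $k$, with level $\alpha'$ and threshold $kb'$, where $b'>b$. If the first observation lies in the event in (A.1), then by the strong law it eventually belongs to $E$. Exchangeability and Fatou's lemma give (A.1) with $b'$ on the right, and we let $b'\downarrow b$.

The relative VC inequalities (Boucheron, Bousquet & Lugosi (2005, Theorem 5.1)) and Sauer's lemma imply that, with probability at least $1-1/n$, every set $A$ in (C2) satisfies

$$|P_n(A)-P(A)|^2\le C_1\max\{P_n(A),P(A)\}\,n^{-1}\log n.$$

Here $P_n$ is the empirical measure and $C_1$ depends only on the VC dimension. Put $\theta=\sqrt{\alpha/\alpha'}$ and $\eta=C_1\log n/\{4(1-\theta)n\}$. Then $\theta P(A)\le P_n(A)+\eta$ and $\theta P_n(A)\le P(A)+\eta$.

Integrating over $t\in(0,1)$ gives the same inequalities between $F_\gamma$ and its sample version $F_{\gamma,n}$. A violation satisfies $F_{\gamma,n}(x,y)\le\alpha F_{\gamma,n}(x,\infty)$, and hence

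$$\theta^2F_\gamma(x,y)\le\alpha F_\gamma(x,\infty)+2\eta.$$

Now use (A.1) with $b=2\eta/\theta^2$. □

*Proof of Theorem 3.1.* Take a $1$-admissible list. Order the categories that it uses by their last appearance, and let their total weights be $b_1,\dots,b_k$, with $k\le m$. Put

$$W=\sum_ib_i,\qquad D=1+\alpha\lambda W,\qquad R_i=D-\lambda(b_1+\dots+b_i),\qquad\rho=1-\lambda/d.$$

Since $K(x,z)=\lambda+(1-\lambda)I(x=z)$, condition (2) at the last appearance of category $i$ implies

$$\lambda(b_1+\dots+b_i)+(1-\alpha)(1-\lambda)b_i\le D,$$

that is, $db_i\le R_{i-1}$. Thus $b_i\le D/d$ and $R_i\ge\rho R_{i-1}$. It follows that $\lambda W\le D(1-\rho^m)$, so $D\le(1-\alpha+\alpha\rho^m)^{-1}$. For every $z$,

$$1+\alpha\sum_ja_jK(x_j,z)\le D+\alpha(1-\lambda)\frac Dd=\frac Dd\le\frac1{d(1-\alpha+\alpha\rho^m)}.$$

For equality, take $D=(1-\alpha+\alpha\rho^m)^{-1}$ and list each category once, starting with $z$, with weights $b_i=D\rho^{i-1}/d$ (omitting zero weights). This proves the formula. It shows that $1-\Psi_K(\alpha)\ge(1-\alpha)^2$, and this bound is approached by letting $m\to\infty$ and then $\lambda\downarrow0$. □

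For the ordered kernel we use the decreasing functions

$$\phi_R(s)=(1+s^2)^{-\alpha}\int_s^R(1+y^2)^{\alpha-1}dy,\qquad1\le s\le R,$$

where $R=\infty$ is allowed if $\alpha<1/2$. They satisfy

$$(1+s^2)\phi_R'(s)+2\alpha s\phi_R(s)+1=0. \tag{A.2}$$

As $R\to\infty$, $2\phi_R(1)$ tends to $J_\alpha$ if $\alpha<1/2$, and to infinity otherwise.

**Lemma A.3.** *Let $0<\alpha<1/2$ and $\nu=1-2\alpha$. Let $A,B,\sigma,\tilde\sigma$ be continuous, piecewise $C^1$ functions on a compact interval. Suppose that $A$ and $B$ are nondecreasing and start at zero, that $\sigma,\tilde\sigma\ge1$, and that*

$$\begin{aligned}(\nu+2\alpha\sigma B)\,d\sigma+\sigma^2dB+dA&\le0,\\ (\nu+2\alpha\tilde\sigma A)\,d\tilde\sigma+\tilde\sigma^2dA+dB&\le0.\end{aligned} \tag{A.3}$$

*Then $A+B<\nu J_\alpha$ throughout.*

*Proof.* Suppose otherwise. We compare the path with a symmetric solution, using $t=AB$ as the clock.

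*Step 1: extending the path.* Stop the path when $A+B=\nu J_\alpha$, and append two stages. First decrease $\sigma$ and $\tilde\sigma$ to one, keeping $A$ and $B$ fixed. Then, with $\sigma=\tilde\sigma=1$, move $A$ and $B$ to their average, keeping $A+B$ fixed. On the whole extended path (A.3) holds and $t$ is nondecreasing. The path ends at $A=B=\nu J_\alpha/2$.

Put $u=\sigma B$ and $v=\tilde\sigma A$. Before the last stage, (A.3) gives

$$d\{\sigma^{-\nu}(u-1)\}=\sigma^{2\alpha-2}\{(\nu+2\alpha\sigma B)\,d\sigma+\sigma^2dB\}\le0.$$

So $u<1$, and likewise $v<1$. In the last stage $u=B$ and $v=A$ move toward each other, so these bounds persist.

*Step 2: a differential inequality.* For $t>0$ and $0<u<1$ define

$$\chi(u)=\nu+2\alpha u,\qquad D(t,u)=t+\nu u(1-u),$$

$$Q(t,u)=\int_u^1\frac{\chi(y)}{D(t,y)}\,dy,\qquad H=\frac{\partial Q}{\partial t}+\frac1D.$$

Where $t>0$, multiply the first inequality of (A.3) by $B$. Using $B\,d\sigma=du-u\,d\log B$ and $B\,dA=dt-t\,d\log B$, we get

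$$\chi(u)\,du+dt\le D(t,u)\,d\log B.$$

Hence $dQ(t,u)\ge H(t,u)\,dt-d\log B$. Adding the corresponding inequality for $v$ gives

$$d\{Q(t,u)+Q(t,v)\}\ge\{H(t,u)+H(t,v)-1/t\}\,dt. \tag{A.4}$$

*Step 3: the symmetric solution.* By (A.2), the curve $A=B=\nu\phi_\infty(s)$, $\sigma=\tilde\sigma=s$ gives equality in (A.3), and hence in (A.4). It defines $u^*(t)=\nu s\phi_\infty(s)$ as a function of $t=\nu^2\phi_\infty(s)^2\in(0,\nu^2J_\alpha^2/4]$. The bounds

$$y(1+y^2)^{\alpha-3/2}\le(1+y^2)^{\alpha-1}<y^{2\alpha-2}$$

give $(1+s^2)^{-1/2}\le\nu\phi_\infty(s)<1/s$. Therefore

$$0<u^*<1,\qquad t\ge1-u^{*2}\ge1-u^*. \tag{A.5}$$

*Step 4: a tangent inequality.* Fix $t$ and let $\Omega(u)=\chi(u)D(t,u)/u$. Differentiation gives $\partial Q/\partial u=-\chi/D$ and $\partial H/\partial u=2(1-\alpha)u/D^2$. With $\kappa(t)=2(1-\alpha)/\Omega(u^*)$, we obtain

$$\frac{\partial}{\partial u}(H+\kappa Q)=\frac{2(1-\alpha)\chi}{D}\Big\{\frac1{\Omega(u)}-\frac1{\Omega(u^*)}\Big\}.$$

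Moreover,

$$\Omega(u^*)-\Omega(u)=\nu(u-u^*)\Big\{\frac t{uu^*}+\nu+2\alpha(u+u^*-1)\Big\}.$$

The last factor is positive, because $t/(uu^*)\ge1-u^*$ by (A.5). Thus $H+\kappa Q$ is minimized over $0<u<1$ at $u^*$.

*Step 5: comparison.* Let $\Delta=Q(t,u)+Q(t,v)-2Q(t,u^*(t))$. Steps 2 to 4 give $d\Delta\ge-\kappa(t)\Delta\,dt$. Since $\kappa$ is continuous for $t>0$, $\Delta$ stays positive once it is positive.

At the last point of the path with $t=0$, one of $u$ and $v$ is zero. As we approach this point from later times, the corresponding $Q$ tends to infinity, because $\int_0^1\chi(y)/\{\nu y(1-y)\}\,dy=\infty$. The other $Q$ is nonnegative, and $Q(t,u^*)\le(1-u^*)/t\le1$ by (A.5). Hence $\Delta>0$ wherever $t>0$. But at the end of the path $u=v=u^*=\nu J_\alpha/2$, so $\Delta=0$ there. This is a contradiction. □

*Proof of Theorem 3.2.* The bandwidths $\lambda=0,1$ give $\Psi_K(\alpha)=\alpha$ by Theorem 3.1. For $\lambda=e^{-\eta}\in(0,1)$, the ordered kernel is the restriction of $e^{-|x-z|}$ to consecutive points of $\eta\mathbb Z$. For $\alpha<1/2$, formula (4) corresponds to $\Gamma_\alpha=(1+J_\alpha)/(1-\alpha)$. It suffices to prove this upper bound on $\mathbb R$, and the lower bounds on finite grids.

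*Upper bound.* Let $\alpha<1/2$ and $\nu=1-2\alpha$. Take a $1$-admissible list, and translate so that $z=0$. Call item $i$ *right* if $x_i\ge0$, and *left* otherwise. Put

$$s_i=e^{|x_i|},\qquad b_i=\nu a_i/s_i,\qquad L=\sum_ib_i=\nu\sum_ia_iK_0(x_i).$$

Multiplying (2) by $\nu s_i$ gives

$$(1-\alpha)\sum_{j\le i}b_j\mu_{ij}\le\nu s_i+\alpha\sum_{j>i}b_j\mu_{ij}, \tag{A.6}$$

where $\mu_{ij}=\min(s_i,s_j)^2$ for items on the same side and $\mu_{ij}=1$ otherwise.

Let the items occupy consecutive intervals of lengths $b_i$ in $[0,L]$. Let $B(\tau)$ and $A(\tau)$ be the right and left lengths remaining after time $\tau$. For a right item $i$, let $\bar s_i$ be the minimum of $s_k$ over right items $k\ge i$. Let $P(0)=0$, and let $P$ increase at rate $\bar s_i^2$ during right item $i$ and at rate one during left items. We claim that, during right item $i$,

$$(1-\alpha)P\le\nu\bar s_i+\alpha(\bar s_i^2B+A). \tag{A.7}$$

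Choose a right item $k\ge i$ with $s_k=\bar s_i$. For right items $j$, we have $\mu_{kj}\ge\bar s_j^2$ if $j\le k$, and $\mu_{kj}\le s_k^2$ if $j>k$. So (A.6) for item $k$ gives the inequality (A.7) at the end of item $k$. It then holds at earlier times, since $P$ increases while $A$ and $B$ do not.

Put $\tau_0=\nu+\alpha L$, and suppose first that $\tau_0<L$. For $\tau\ge\tau_0$, the bound $P(\tau)\ge\tau$ implies $(1-\alpha)P\ge\nu+\alpha(A+B)$. Hence the equation

$$(1-\alpha)P=\nu\sigma+\alpha(\sigma^2B+A)$$

has a unique root $\sigma(\tau)\ge1$, which is continuous and piecewise $C^1$. By (A.7), $\sigma\le\bar s_i$ during right item $i$. Therefore $dP\ge-(\sigma^2dB+dA)$ throughout. Differentiating the equation now gives

$$(\nu+2\alpha\sigma B)\,d\sigma+\sigma^2dB+dA\ge0.$$

Exchanging the two sides defines $\tilde\sigma$ in the same way. When time runs backward from $L$ to $\tau_0$, the hypotheses of Lemma A.3 hold, so $L-\tau_0<\nu J_\alpha$. This inequality is trivial if $\tau_0\ge L$. It rearranges to $L/\nu<(1+J_\alpha)/(1-\alpha)$, as required.

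*Lower bound.* Let $0<\alpha<1$ and $1<R<\infty$. Place weight $a_0=\{1+2\alpha\phi_R(1)\}/(1-\alpha)$ at zero, and the positive density $g(x)=-e^{2|x|}\phi_R'(e^{|x|})$ on $|x|\le\log R$. Order this mass by increasing $|x|$. At a point with $e^{|x|}=s$, the integral version of the left side of (2) is

$$\frac1s\Big[(1-\alpha)\Big\{a_0-\int_1^s(1+y^2)\phi_R'(y)\,dy\Big\}-\alpha(1+s^2)\phi_R(s)\Big].$$

The bracket equals one at $s=1$ and has derivative one by (A.2). The expression is therefore identically one. The integral of $K_0$ against this mass is

$$a_0+2\phi_R(1)=\frac{1+2\phi_R(1)}{1-\alpha}.$$

Now list the grid points $0,\eta,-\eta,2\eta,-2\eta,\dots$ in $[-\log R,\log R]$, with weight $a_0$ at zero and $\eta g(x)$ elsewhere. By Riemann approximation, (2) holds with right side $1+O(\eta)$, uniformly over the list, and the objective converges to the value above. Rescale the weights, let $\eta\to0$, and then let $R\to\infty$. The limit is $(1+J_\alpha)/(1-\alpha)$ for $\alpha<1/2$, and infinity otherwise.

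The final assertion follows from $J_\alpha\to J_0=\pi/2$. □

*Proof of Theorem 3.3.* Expand the kernel as $K(x,z)=\sum_{U}\omega_UI(x_U=z_U)$, with $\omega_U\ge0$, over the $2^r$ subsets $U$ of covariates. Take a $1$-admissible list at level zero. Condition (2) at the last item with $x_U=z_U$, if there is one, shows that $\omega_U\sum_ja_jI(x_{j,U}=z_U)\le1$. Hence $\Gamma_0\le2^r$, and Theorem 2.1(iii) gives the upper bound.

For the lower bound, use categories $\{0,\dots,m\}$ and a common bandwidth $\lambda$. Put $b_U=\sum_{j\ge1}j^{|U|}\alpha^{j-1}$. The binomial theorem gives

$$b_U=1+\alpha\sum_{U'\subseteq U}b_{U'}. \tag{A.8}$$

Form block $U$ by spreading weight $b_U\lambda^{|U|-r}$ uniformly over the points whose zero coordinates are exactly $U$. List the blocks in decreasing order of $|U|$.

At any point of block $U$, the kernel-weighted mass of block $U'$ tends to $b_{U'}\lambda^{|U'\setminus U|}$ as $m\to\infty$. This in turn tends to $b_{U'}I(U'\subseteq U)$ as $\lambda\to0$. Proper subsets of $U$ come later in the list. The left side of (2) is therefore at most

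$$(1-\alpha)b_U-\alpha\sum_{U'\subsetneq U}b_{U'}+o(1)=1+o(1).$$

The objective at $z=0$ is $\sum_Ub_U$. After rescaling the weights, (A.8) gives $\sup(1+\alpha\Gamma_\alpha)\ge\sum_jj^r\alpha^{j-1}$. □

**Lemma A.4.** *Let $l$ be a Gaussian kernel on $\mathbb R$, or either categorical kernel with $m\ge2$ and $0<\lambda<1$. For $0<\beta<1$, let $N(\beta)$ be the squared norm of $l(\cdot,z)^\beta$ in the reproducing kernel Hilbert space of $l$.*

*(i) The maximum of $N(1/2)$ over $z$ is $2/\sqrt3$ in the Gaussian case, and is the factor $c_s$ in the categorical cases.*

*(ii) In the categorical cases, the vector $l^{-1}l(\cdot,z)^{1/2}$ is nonnegative, where $l^{-1}$ is the inverse of the kernel matrix.*

*(iii) For $0<\delta\le1/10$, with $m$ read as one in the Gaussian case,*

$$\sqrt{N(1/2-\delta)N(1/2+\delta)}\le N(1/2)\,e^{40m\delta^2}.$$

*Proof.* In the Gaussian case take $z=0$ and $h=1$. Expanding in the orthonormal basis $e^{-x^2/2}x^k/\sqrt{k!}$ gives $N(\beta)=\{\beta(2-\beta)\}^{-1/2}$, which proves (i). The left side of (iii), divided by $N(1/2)$, is $\{(1-4\delta^2)(1-4\delta^2/9)\}^{-1/4}\le e^{40\delta^2}$.

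In the unordered case,

$$(1-\lambda)(l^{-1}f)(x)=f(x)-\frac{\lambda\sum_yf(y)}{1+(m-1)\lambda}.$$

For $f=l(\cdot,z)^{1/2}$ the subtracted term is at most $\sqrt\lambda$, which proves (ii). The same formula gives

$$N(\beta)=1+\frac{(m-1)\lambda^{2\beta}(1-\lambda^{1-\beta})^2}{(1-\lambda)\{1+(m-1)\lambda\}}.$$

In the ordered case, $(1-\lambda^2)l^{-1}$ is tridiagonal, with diagonal $(1,1+\lambda^2,\dots,1+\lambda^2,1)$ and off-diagonal entries $-\lambda$. Applied to $f=l(\cdot,z)^{1/2}$, it gives at least $(1-\lambda^{1/2})(1-\lambda^{3/2})f(x)$ at each $x$, which proves (ii). It also gives

$$N(\beta)=1+\frac{(1-\lambda^{1-\beta})^2}{1-\lambda^2}\sum_{x\ne z}\lambda^{2\beta|x-z|}.$$

Setting $\beta=1/2$ in the two formulas proves (i).

Both formulas are entire in $\beta$. On the complex disc $|\beta-1/2|\le1/2$ we have

$$|1-\lambda^{1-\beta}|\le\min\{2,\log(1/\lambda)\}\le3(1-\lambda),$$

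so $|N|\le9m$ there. By Cauchy's estimates,

$$\tfrac12\{N(1/2-\delta)+N(1/2+\delta)\}\le N(1/2)+9m\sum_{j\ge1}(2\delta)^{2j}\le N(1/2)+40m\delta^2.$$

Since $N(1/2)\ge1$, (iii) follows. □

*Proof of Theorem 3.4. Lower bound.* We first show that, for every $z$ and every probability measure $\xi$,

$$\Big(\int\sqrt{K_z}\,d\xi\Big)^2\le\Gamma_0\iint K\,d\xi\,d\xi. \tag{A.9}$$

Suppose $\xi$ has finitely many atoms, with masses $\xi_i$. Discard those with $k_i=K_z(x_i)=0$, and sort the rest by increasing $k_i$. Let $G_{ij}=K_{ij}/\max(k_i,k_j)$, and let $a\ge0$ maximize $2\sum_ia_i-a^\top Ga$. A maximizer exists because $G$ has nonnegative entries and a positive diagonal.

Where $a_i>0$ we have $(Ga)_i=1$. Thus the maximum equals $\sum_ia_i$, and at these points $\sum_{j\le i}a_jK_{ij}\le k_i$. The points with positive weight form a $K_z$-admissible list at level zero, so the maximum is at most $\Gamma_0$ by Lemma A.1. Evaluating the objective at $a_i=t\xi_i\sqrt{k_i}$, using $\max(k_i,k_j)\ge\sqrt{k_ik_j}$ and optimizing over $t$, gives (A.9). For general $\xi$, apply this to the empirical measure of an i.i.d. sample from $\xi$, take expectations, and let the sample size grow.

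Now take $\xi$ to be a product measure, with $h_s=1$ and $z^c=0$. On each categorical coordinate, use the maximizing $z$ and the normalized vector of Lemma A.4(ii). This contributes the factor $c_s$ to the ratio of the two integrals in (A.9). On each continuous coordinate use the density $w$. The sharp Young inequality (Beckner (1975)), with all three exponents equal to $3/2$, states that

$$\iint w(x)w(x-y)w(y)\,dx\,dy\le\frac{\sqrt3}2\Big(\int w^{3/2}\Big)^2.$$

Each continuous coordinate therefore contributes at least $2/\sqrt3$, and $\Gamma_0\ge C$.

*Upper bound.* Fix $z$. The Hilbert space of $K$ is the tensor product of those of its factors (Aronszajn (1950)), so $\mathcal N(\beta)=\|K_z^\beta\|^2$ is the product of the squared norms in Lemma A.4. By Lemma A.1 it suffices to bound the total weight of a $K_z$-admissible list at level zero. At this level every sublist is also admissible.

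Put $L_i=-\log K_z(x_i)$. For a sublist of total weight $W$, let $\Phi_t=\sum_{i:L_i\ge t}a_iK_{x_i}$. Then

$$\int_{\mathbb R}e^t\|\Phi_t\|^2dt=\sum_{i,j}a_ia_jK_{ij}e^{\min(L_i,L_j)}\le2\sum_ia_ie^{L_i}\sum_{j\le i}a_jK_{ij}\le2W.$$

Let $\mathcal J$ be an interval containing $[L_i-1,L_i]$ for every item of the sublist. The reproducing property gives $W\le\int_{\mathcal J}e^{\beta(t+1)}\langle K_z^\beta,\Phi_t\rangle\,dt$. By the Cauchy–Schwarz inequality,

$$W\le2\mathcal N(\beta)\int_{\mathcal J}e^{2\beta(t+1)-t}\,dt.$$

Split the list at a threshold $\ell\in\mathbb R$. For the items with $L_i\le\ell$, use $\beta=1/2+\delta$ and $\mathcal J=(-\infty,\ell]$. For the others, use $\beta=1/2-\delta$ and $\mathcal J=[\ell-1,\infty)$. The total weight is then at most

$$\frac e\delta\big\{\mathcal N(1/2+\delta)e^{2\delta(\ell+1)}+\mathcal N(1/2-\delta)e^{-2\delta\ell}\big\}.$$

Minimizing over $\ell$ and applying Lemma A.4 bounds this by $2\delta^{-1}e^{1+\delta+40p\delta^2}C$. With $\delta=1/(10\sqrt p)$, we obtain $\Gamma_0\le20e^{3/2}\sqrt p\,C\le90\sqrt p\,C$. □
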